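\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\begin{center}
{\Large \bfseries Noisy Monte Carlo: Short convergence proofs\\ by oscillation of test functions}

\vspace{5mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Alquier, Friel, Everitt and Boland showed that noisy Metropolis-Hastings, exchange and Langevin algorithms approximate the ideal chains from which they are derived. Their proofs rely on perturbation and ergodicity theorems for general Markov chains. We prove all three results from first principles, by following the oscillation of a test function under the ideal kernel. The new step is to measure this oscillation only between points at most a fixed distance apart. A one-dimensional integral identity shows that the Langevin kernels contract this quantity, so Lyapunov functions, small sets and concentration inequalities are no longer needed. The proofs also give more. For the exchange algorithm the constant in the $N^{-1/2}$ bound is smaller. For the Langevin algorithm the error is $O(1/N)$ in any dimension, uniformly in time and in the starting point, where $N$ is the number of auxiliary draws.

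\paragraph{Keywords and Phrases:} Markov chain Monte Carlo; perturbation bounds; intractable likelihoods; Langevin algorithm.
\end{abstract}

\section{Introduction}

Many models for spatial and network data have a likelihood that can be simulated but not evaluated. For such a model neither the Metropolis-Hastings ratio nor the gradient of the log posterior is available. Both can be estimated by simulation, and it is natural to run the usual algorithm with the estimate in place of the true value. The exchange algorithm of Murray \textit{et al.}~(2006) is a case where this substitution preserves the target. In general it does not, as with the stochastic gradient method of Welling and Teh~(2011) at a fixed step size. One then has to show that the errors made at successive iterations do not build up.

Alquier, Friel, Everitt and Boland~(2016), hereafter AFEB, gave such a guarantee in total variation. It has three parts: a general bound for noisy Metropolis-Hastings (their Corollary~2.3), the rate $N^{-1/2}$ for the noisy exchange algorithm (their Theorem~3.2), and geometric ergodicity and consistency for the noisy Langevin algorithm (their Theorem~3.4). The first two rest on a theorem of Mitrophanov~(2005), and the third on a theorem of Ferr\'e \textit{et al.}~(2013). Rudolf and Schweizer~(2018) later gave quantitative perturbation bounds for geometrically ergodic chains and applied them to the Langevin example. Johndrow and Mattingly~(2017) treated Doeblin chains by coupling. See Rudolf \textit{et al.}~(2024) for a survey.

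In this paper we prove all three parts without quoting any theorem on Markov chains. The gain is not the same in each. For the Metropolis-Hastings and exchange bounds short arguments are already available, and we remove steps from them by classical means. For the Langevin theorem, which needed the most machinery, we replace the argument by one that is, to our knowledge, new.

Section~\ref{sec:noisy} describes the method, states the Metropolis-Hastings bound and a lemma on Gaussian smoothing, and compares the method with earlier proofs. Section~\ref{sec:examples} treats the exchange and Langevin algorithms for Gibbs random fields. The proofs are in Appendix~\ref{sec:proofs}.

\section{Noisy MCMC algorithms}
\label{sec:noisy}

Let $P$ be the kernel of an ideal chain on a measurable space $\Theta$, and let $\hat P$ be the kernel that is actually simulated. Test functions $g$ are always real, bounded and measurable. We write $Pg(\theta)=\int g(\theta')P(\theta,{\rm d}\theta')$ and
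\[
|g|_\infty=\sup|g|,\qquad \osc(g)=\sup g-\inf g,\qquad
\|\mu-\nu\|=\sup_{0\le g\le1}|\mu(g)-\nu(g)|,
\]
the last being the total variation distance between probability measures $\mu$ and $\nu$.

We use the standard telescoping argument, written for functions. In applications, $\omega$ below will be $\osc$ or a local version of it.

\begin{lemma}
\label{lem:tel}
Let $\omega$ assign a nonnegative number to each test function, and let $\varepsilon\ge0$. Suppose that
\begin{itemize}
\item[{\rm (a)}] $|\hat Pg-Pg|_\infty\le\varepsilon\,\omega(g)$ for every $g$;
\item[{\rm (b)}] $\omega(P^kg)\le r_k$ whenever $0\le g\le1$ and $k\ge0$.
\end{itemize}
Then $\|\delta_{\theta_0}P^n-\delta_{\theta_0}\hat P^n\|\le\varepsilon\sum_{k\ge0}r_k$ for all $n$ and $\theta_0$.
\end{lemma}

\subsection{Noisy Metropolis-Hastings}

The Metropolis-Hastings algorithm with target $\pi$ proposes $\theta'\sim h(\cdot|\theta)$ and accepts with probability
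\[
a(\theta,\theta')=\min\{1,\alpha(\theta,\theta')\},\qquad
\alpha(\theta,\theta')=\frac{\pi(\theta')h(\theta|\theta')}{\pi(\theta)h(\theta'|\theta)},
\]
where $\alpha=1$ if the denominator vanishes. The noisy algorithm draws an auxiliary variable $y'$, whose law may depend on $\theta$ and $\theta'$, and uses an estimate $\hat\alpha(\theta,\theta',y')\ge0$ instead of $\alpha$. Its acceptance probability is $\hat a(\theta,\theta')=\E\min\{1,\hat\alpha(\theta,\theta',y')\}$. By definition,
\[
Pg(\theta)=g(\theta)+\int h(\theta'|\theta)\,a(\theta,\theta')\,[g(\theta')-g(\theta)]\dd\theta',
\]
and $\hat Pg$ is the same expression with $\hat a$ in place of $a$. Subtraction gives condition (a):
\begin{equation}
\label{eq:step}
|\hat Pg-Pg|_\infty\le\osc(g)\,\sup_\theta\int h(\theta'|\theta)\,|\hat a(\theta,\theta')-a(\theta,\theta')|\dd\theta'.
\end{equation}

\begin{thm}[AFEB, Corollary 2.3]
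\label{thm:mh}
Suppose that, for some $C\ge1$ and $0<\rho<1$,
\begin{itemize}
\item {\bf (H1)} $2\|\delta_\theta P^n-\pi\|\le C\rho^n$ for all $\theta$ and $n\ge0$;
\item {\bf (H2)} $\E|\hat\alpha(\theta,\theta',y')-\alpha(\theta,\theta')|\le\delta(\theta,\theta')$ for all $\theta,\theta'$.
\end{itemize}
Put $\lambda=\lceil\log(1/C)/\log\rho\rceil$. For all $n$ and $\theta_0$,
\[
\|\delta_{\theta_0}P^n-\delta_{\theta_0}\hat P^n\|
\le\left(\lambda+\frac{C\rho^\lambda}{1-\rho}\right)\sup_\theta\int h(\theta'|\theta)\,\delta(\theta,\theta')\dd\theta'.
\]
\end{thm}

\begin{rmk}
\label{rmk:norm}
The left side of {\bf (H1)} is the total mass of $|\delta_\theta P^n-\pi|$, which is the normalisation in Mitrophanov's theorem. The case $n=0$ forces $C\ge1$ on any nontrivial space. AFEB use one symbol for this norm and for its half, and Theorem~\ref{thm:mh} is the statement that their proof establishes. It becomes false if the factor $2$ is dropped from {\bf (H1)}, or inserted on the left of the conclusion. Examples are given at the end of the appendix.
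\end{rmk}

\begin{rmk}
For arbitrary kernels, {\rm (a)} holds with $\omega=\osc$ and $\varepsilon=\sup_\theta\|\delta_\theta P-\delta_\theta\hat P\|$, as one sees by rescaling $g$ to $[0,1]$. The proof of Theorem~\ref{thm:mh} therefore also proves Mitrophanov's bound, which is Theorem~2.1 in AFEB.
\end{rmk}

\subsection{Noisy Langevin Monte Carlo}

The Langevin chains considered below live on $\R^m$ and are not uniformly ergodic. Distant starting points stay distinguishable for a long time, so $\osc(P^kg)$ need not decay. We therefore compare nearby points only. With $|\cdot|$ the Euclidean norm and $D\ge1$, put
\[
\osc_D(g)=\sup_{|x-x'|\le D}|g(x)-g(x')|.
\]
Cutting a segment into pieces of length at most one shows that
\begin{equation}
\label{eq:chain}
|g(x)-g(x')|\le(1+|x-x'|)\osc_D(g)\qquad\text{for all }x,x'.
\end{equation}
Each Langevin step ends by adding Gaussian noise. The next lemma contains all that we need about this operation. Part (i) will give condition (b), and part (ii) will give condition (a). We write $\varphi$ for the standard normal density on $\R$.

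\begin{lemma}
\label{lem:gauss}
Let $G(x)=\E g(x+\xi)$ with $\xi\sim\mathcal N(0,I_m)$. Let $D\ge1$ and $\kappa=\varphi(D/2)$.
\begin{itemize}
\item[{\rm (i)}] If $|x-x'|\le D-1$, then $|G(x)-G(x')|\le(1-\kappa)\osc_D(g)$.
\item[{\rm (ii)}] If $U$ is a bounded random vector with mean zero, then for all $x$,
\[
|\E G(x+U)-G(x)|\le2\,\E|U|^2\,\osc_D(g).
\]
\end{itemize}
\end{lemma}

The idea of (i) is that a rectangle of width $D$ and height $\kappa$ fits under $\varphi$. Sliding this rectangle by $u$ has the same effect as moving a strip of width $u$ from one end to the other. The strip travels the distance $D$, which $\osc_D$ still controls, and the rest of the rectangle contributes nothing.

\subsection{Connection with earlier proofs}

The usual proof of Theorem~\ref{thm:mh} telescopes the difference of the two laws. It then applies the contraction inequality for the ergodicity coefficient of Dobrushin~(1956) to each term, bounds that coefficient by {\bf (H1)}, and computes the distance between the two kernels. See Mitrophanov~(2005), AFEB, and Rudolf and Schweizer~(2018, Theorem~3.1 and Remark~3.3). Our proof is the dual of this one and keeps the telescoping sum. It needs neither the contraction inequality nor the distance between kernels, because \eqref{eq:step} already has the required form.

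For the exchange algorithm, AFEB verify {\bf (H1)} by the small set theorem of Meyn and Tweedie~(1993) and then apply their general bound. A shorter route is to combine their one-step estimates with the coupling arguments of Johndrow and Mattingly~(2017) or Rudolf \textit{et al.}~(2024, Theorem~19.2.1). We apply Doeblin's classical minorisation argument directly to $\osc$, so that no coupling or invariant law is involved. The better constant comes from using the prior as the minorising measure and from working with the relative error of $\hat\alpha$. The latter device is familiar from Monte Carlo within Metropolis (Andrieu and Roberts 2009; Medina-Aguayo \textit{et al.}~2016).

For the Langevin algorithm, AFEB bound the distance between the kernels by an exponential moment, which they control by Hoeffding's inequality. They take a drift condition and geometric ergodicity from Roberts and Tweedie~(1996), transfer the drift condition to the noisy chain, and conclude by the spectral perturbation result of Ferr\'e \textit{et al.}~(2013). The simplest alternative we know is that of Rudolf and Schweizer~(2018). Their Theorem~3.2 avoids spectral theory, but takes as input the $V$-uniform ergodicity of the ideal chain and a Lyapunov function for both chains. It interpolates between two norms, at the cost of a logarithmic factor. Here Lemma~\ref{lem:gauss} replaces all of these ingredients, and the ergodicity of both chains comes out as a consequence.

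Several ideas behind that lemma have precedents. Choosing a distance in which a kernel contracts is the method of Hairer and Mattingly~(2011) and Eberle and Majka~(2019), and $\osc_D$ is the Lipschitz seminorm for the distance $\lceil|x-x'|/D\rceil$. Shifting a rectangle under a normal density is the basis of the multishift coupler that Wilson~(2000) devised for perfect sampling. Durmus \textit{et al.}~(2021) also reduce to one dimension, by a reflection coupling, and obtain bounds uniform in the starting point for deterministic errors in the drift. That centred gradient noise acts only at second order is well known; see Paulin and Whalley~(2026) for related Gaussian convolution inequalities. Our contribution is the observation that a single rectangle makes $\osc_D$ contract, and that this suffices for the whole theorem.

\section{Examples}
\label{sec:examples}

\subsection{Gibbs random fields}

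Let $Y$ be a finite set of configurations and $s:Y\to\R^m$ a vector of statistics, with $\mathcal S=\max_{y\in Y}|s(y)|$. For $\theta\in\Theta\subseteq\R^m$ the likelihood is
\[
f(y|\theta)=\frac{q_\theta(y)}{Z(\theta)},\qquad q_\theta(y)=\exp(\theta^Ts(y)),\qquad Z(\theta)=\sum_{y'\in Y}q_\theta(y').
\]
In this section $\pi(\theta)$ is the prior density, $y$ is the observed configuration, and the target is the posterior $\pi(\theta|y)\propto\pi(\theta)f(y|\theta)$. Both algorithms below avoid computing $Z$ by drawing $N$ independent configurations from the model at each iteration.

\subsection{Noisy exchange algorithm}

Let $P$ be the Metropolis-Hastings kernel for the posterior. The noisy exchange kernel $\hat P$ proposes $\theta'\sim h(\cdot|\theta)$, draws $y_1',\dots,y_N'$ from $f(\cdot|\theta')$, and uses
\begin{equation}
\label{eq:exch}
\hat\alpha=\frac{q_{\theta'}(y)\pi(\theta')h(\theta|\theta')}{q_\theta(y)\pi(\theta)h(\theta'|\theta)}\cdot\frac1N\sum_{i=1}^N\frac{q_\theta(y_i')}{q_{\theta'}(y_i')}.
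\end{equation}
As in AFEB, $\Theta$ is bounded, $\mathcal K=\exp(\mathcal S\sup_{\theta\in\Theta}|\theta|)$, and for all $\theta,\theta'$,
\[
\text{\bf (A1)}\quad 1/c_\pi\le\pi(\theta)\le c_\pi,\qquad\qquad
\text{\bf (A2)}\quad 1/c_h\le h(\theta'|\theta)\le c_h.
\]

\begin{thm}[AFEB, Theorem 3.2, with a smaller constant]
\label{thm:exch}
Assume {\bf (A1)} and {\bf (A2)}. Then {\bf (H2)} holds with $\delta(\theta,\theta')=c_h^2c_\pi^2\mathcal K^4/\sqrt N$, and for all $n$,
\[
\sup_{\theta_0\in\Theta}\|\delta_{\theta_0}P^n-\delta_{\theta_0}\hat P^n\|\le\frac{c_hc_\pi\mathcal K^6}{\sqrt N}.
\]
\end{thm}

For comparison, the constant obtained in the proof of AFEB is at least $c_h^5c_\pi^5\mathcal K^8$.

\subsection{Noisy Langevin algorithm for Gibbs random fields}

Let $\Theta=\R^m$ with prior $\mathcal N(0,\Lambda)$, and let the step size $\Sigma$ be a positive definite matrix. The gradient of the log posterior is $-\Lambda^{-1}\theta+s(y)-\E_{y'\sim f(\cdot|\theta)}s(y')$. Both Langevin algorithms therefore have the form
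\begin{equation}
\label{eq:lang}
\theta_{n+1}=\theta_n+\frac\Sigma2\left(-\Lambda^{-1}\theta_n+s(y)-\bar s_n\right)+\Sigma^{1/2}\xi_n,
\end{equation}
where $\xi_n\sim\mathcal N(0,I_m)$ is drawn independently at each step. The ideal kernel $P_\Sigma$ takes $\bar s_n=\E_{y'\sim f(\cdot|\theta_n)}s(y')$. The noisy kernel $\hat P_\Sigma$ takes $\bar s_n=N^{-1}\sum_{i=1}^Ns(y_i')$, with the $y_i'$ drawn from $f(\cdot|\theta_n)$.

Suppose that $4\Lambda-\Sigma$ is positive definite. Then the symmetric matrix $M=I_m-\frac12\Sigma^{1/2}\Lambda^{-1}\Sigma^{1/2}$ has its eigenvalues in $(-1,1)$. Put
\[
r=\|M\|_{\rm op}<1,\qquad B=\mathcal S\,\|\Sigma\|_{\rm op}^{1/2},\qquad D=\frac{1+B}{1-r},\qquad\kappa=\varphi(D/2).
\]

\begin{thm}[AFEB, Theorem 3.4, strengthened]
\label{thm:lang}
Let $4\Lambda-\Sigma$ be positive definite and let $N\ge1$. The kernels $P_\Sigma$ and $\hat P_\Sigma$ have unique invariant laws $\pi_\Sigma$ and $\pi_{\Sigma,N}$. Both are geometrically ergodic: if $Q$ is either kernel and $\mu$ is its invariant law, then
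\begin{equation}
\label{eq:geo}
\|\delta_{\theta_0}Q^n-\mu\|\le\kappa^{-1}\left(1+B+\sqrt m+2|\Sigma^{-1/2}\theta_0|\right)(1-\kappa)^n.
\end{equation}
Moreover,
\begin{equation}
\label{eq:bias}
\sup_{n,\theta_0}\|\delta_{\theta_0}P_\Sigma^n-\delta_{\theta_0}\hat P_\Sigma^n\|\le\frac{B^2}{2\kappa N}
\qquad\text{and}\qquad
\|\pi_\Sigma-\pi_{\Sigma,N}\|\le\frac{B^2}{2\kappa N}.
\end{equation}
\end{thm}

AFEB treat $m=1$ and $\Sigma<\Lambda$. They obtain geometric ergodicity of the ideal chain, geometric ergodicity of the noisy chain for large $N$, and $\|\pi_\Sigma-\pi_{\Sigma,N}\|\to0$ without a rate.

\section{Conclusion}

Each of the three results follows from two estimates: the one-step error is bounded by an oscillation of the test function, and the ideal kernel makes that oscillation decay. The global oscillation serves for uniformly ergodic chains. For the Langevin chains the oscillation at distance $D$ does the same work, so the geometrically ergodic example needs no separate theory.

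The constants are explicit but conservative. In particular, $1/\kappa$ grows like $\exp(D^2/8)$, and the bounds in Theorem~\ref{thm:lang} deteriorate as the step size tends to zero. In that regime finer methods, such as those of Durmus \textit{et al.}~(2021), are more suitable.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Alquier, P., N. Friel, R. Everitt and A. Boland (2016). Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. \textit{Statistics and Computing} 26, 29--47. Result numbers refer to arXiv:1403.5496.
\item Andrieu, C. and G. O. Roberts (2009). The pseudo-marginal approach for efficient Monte Carlo computations. \textit{Annals of Statistics} 37, 697--725.
\item Dobrushin, R. L. (1956). Central limit theorem for nonstationary Markov chains I. \textit{Theory of Probability and its Applications} 1, 65--80.
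\item Durmus, A., A. Eberle, A. Enfroy, A. Guillin and P. Monmarch\'e (2021). Discrete sticky couplings of functional autoregressive processes. arXiv:2104.06771.
\item Eberle, A. and M. B. Majka (2019). Quantitative contraction rates for Markov chains on general state spaces. \textit{Electronic Journal of Probability} 24.
\item Ferr\'e, D., L. Herv\'e and J. Ledoux (2013). Regular perturbation of $V$-geometrically ergodic Markov chains. \textit{Journal of Applied Probability} 50, 184--194.
\item Hairer, M. and J. C. Mattingly (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \textit{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117.
\item Johndrow, J. E. and J. C. Mattingly (2017). Coupling and decoupling to bound an approximating Markov chain. arXiv:1706.02040.
\item Medina-Aguayo, F. J., A. Lee and G. O. Roberts (2016). Stability of noisy Metropolis-Hastings. \textit{Statistics and Computing} 26, 1187--1211.
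\item Meyn, S. P. and R. L. Tweedie (1993). \textit{Markov Chains and Stochastic Stability}. Springer.
\item Mitrophanov, A. Yu. (2005). Sensitivity and convergence of uniformly ergodic Markov chains. \textit{Journal of Applied Probability} 42, 1003--1014.
\item Murray, I., Z. Ghahramani and D. MacKay (2006). MCMC for doubly-intractable distributions. In \textit{Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence}.
\item Paulin, D. and P. A. Whalley (2026). Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities. arXiv:2604.24632.
\item Roberts, G. O. and R. L. Tweedie (1996). Exponential convergence of Langevin distributions and their discrete approximations. \textit{Bernoulli} 2, 341--363.
\item Rudolf, D. and N. Schweizer (2018). Perturbation theory for Markov chains via Wasserstein distance. \textit{Bernoulli} 24, 2610--2639.
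\item Rudolf, D., A. Smith and M. Quiroz (2024). Perturbations of Markov chains. arXiv:2404.10251.
\item Welling, M. and Y. W. Teh (2011). Bayesian learning via stochastic gradient Langevin dynamics. In \textit{Proceedings of the 28th International Conference on Machine Learning}.
\item Wilson, D. B. (2000). Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). In \textit{Monte Carlo Methods}, Fields Institute Communications 26. arXiv:math/9912225.
\end{list}

\appendix
\section{Proofs}
\label{sec:proofs}

\noindent{\it Proof of Lemma~\ref{lem:tel}.}
Let $0\le g\le1$. We have
\[
\hat P^{k+1}g-P^{k+1}g=\hat P(\hat P^kg-P^kg)+(\hat P-P)P^kg.
\]
A Markov kernel does not increase $|\cdot|_\infty$, and the last term is at most $\varepsilon r_k$ in absolute value. By induction, $|\hat P^ng-P^ng|_\infty\le\varepsilon\sum_{k<n}r_k$. \hfill$\square$

\bigskip
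\noindent{\it Proof of Theorem~\ref{thm:mh}.}
Take $\omega=\osc$ in Lemma~\ref{lem:tel}. Since $\min\{1,\cdot\}$ is $1$-Lipschitz, {\bf (H2)} gives $|\hat a-a|\le\delta$. So \eqref{eq:step} gives (a) with $\varepsilon=\sup_\theta\int h(\theta'|\theta)\delta(\theta,\theta')\dd\theta'$. If $0\le g\le1$, then $P^kg$ takes values in $[0,1]$, and by {\bf (H1)} it is within $C\rho^k/2$ of the constant $\pi(g)$. So (b) holds with $r_k=1$ for $k<\lambda$ and $r_k=C\rho^k$ for $k\ge\lambda$. These sum to $\lambda+C\rho^\lambda/(1-\rho)$. \hfill$\square$

\bigskip
\noindent{\it Proof of Theorem~\ref{thm:exch}.}
Since $\mathcal K^{-1}\le q_\theta\le\mathcal K$, we have $f(\cdot|\theta)\le\mathcal K^4f(\cdot|\theta')$ for all $\theta,\theta'$. By \eqref{eq:exch},
\[
\hat\alpha=\alpha W,\qquad W=\frac1N\sum_{i=1}^N\frac{f(y_i'|\theta)}{f(y_i'|\theta')}.
\]
The ratios in $W$ are independent, have mean $1$ and lie in $[0,\mathcal K^4]$, so each has variance at most $\mathcal K^4$. Hence $\E|W-1|\le\mathcal K^2/\sqrt N$. The number $\min\{1,\alpha W\}$ lies between $a$ and $aW$, so $|\hat a-a|\le\E|W-1|$. By \eqref{eq:step}, condition (a) holds with $\omega=\osc$ and $\varepsilon=\mathcal K^2/\sqrt N$.

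Put $\gamma=1/(c_hc_\pi\mathcal K^4)$. From $h\ge1/c_h$ and $\pi\le c_\pi$ we get
\[
h(\theta'|\theta)\,a(\theta,\theta')
=\min\left\{h(\theta'|\theta),\;h(\theta|\theta')\frac{\pi(\theta')f(y|\theta')}{\pi(\theta)f(y|\theta)}\right\}\ge\gamma\,\pi(\theta').
\]
Thus $Pg(\theta)$ is the constant $\gamma\int g(\theta')\pi(\theta')\dd\theta'$ plus the integral of $g$ against a nonnegative measure of mass $1-\gamma$. It follows that $\osc(Pg)\le(1-\gamma)\osc(g)$, and (b) holds with $r_k=(1-\gamma)^k$. Lemma~\ref{lem:tel} gives the bound $\varepsilon/\gamma=c_hc_\pi\mathcal K^6/\sqrt N$.

For the assertion about {\bf (H2)}, note that \eqref{eq:exch} is an average of $N$ independent variables with mean $\alpha$ and values in $[0,c_h^2c_\pi^2\mathcal K^4]$. Its standard deviation is therefore at most $c_h^2c_\pi^2\mathcal K^4/\sqrt N$. \hfill$\square$

\bigskip
\noindent{\it Proof of Lemma~\ref{lem:gauss}.}
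Put $\omega=\osc_D(g)$, and fix $x$ and a unit vector $w$. Write $\xi=\zeta w+\xi^\perp$, where $\zeta=w^T\xi$ is standard normal and independent of $\xi^\perp$. The function $\psi(t)=\E g(x+tw+\xi^\perp)$ satisfies $\osc_D(\psi)\le\omega$, and
\[
H(u):=G(x+uw)=\int\psi(t+u)\varphi(t)\dd t.
\]

(i) Let $0\le u\le D-1$. The function $\varphi_0=\varphi-\kappa\mathbf 1_{[-D/2,D/2]}$ is nonnegative and has integral $1-\kappa D$. Splitting $\varphi$ in this way and cancelling the overlap of the two rectangles gives
\[
H(u)-H(0)=\int[\psi(t+u)-\psi(t)]\,\varphi_0(t)\dd t
+\kappa\int_0^u\left[\psi(t+\tfrac D2)-\psi(t-\tfrac D2)\right]{\rm d}t.
\]
Both brackets are at most $\omega$ in absolute value. Hence $|H(u)-H(0)|\le(1-\kappa D+\kappa u)\omega\le(1-\kappa)\omega$.

(ii) The function $G$ is smooth, being the convolution of a bounded function with a Gaussian density. Differentiate $H(u)=\int\psi(t)\varphi(t-u)\dd t$ twice and use $\E(\zeta^2-1)=0$ to get
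\[
H''(u)=\E\left\{[\psi(u+\zeta)-\psi(u)](\zeta^2-1)\right\}.
\]
By \eqref{eq:chain} and the Cauchy-Schwarz inequality, $|H''(u)|\le\omega\,\E\{(1+|\zeta|)|\zeta^2-1|\}\le2\sqrt2\,\omega\le4\omega$. As $w$ is arbitrary, Taylor's formula gives $|G(x+v)-G(x)-v^T\nabla G(x)|\le2\omega|v|^2$ for every $v$. Put $v=U$ and take expectations; the linear term vanishes. \hfill$\square$

\bigskip
\noindent{\it Proof of Theorem~\ref{thm:lang}.}
We work in the coordinates $x=\Sigma^{-1/2}\theta$, which leaves total variation distances unchanged. A step \eqref{eq:lang} from $x$ leads to $Mx+b_x+\xi$, where $b_x=\frac12\Sigma^{1/2}(s(y)-\bar s)$. So, for either kernel $Q$ and with $G$ as in Lemma~\ref{lem:gauss},
\[
Qg(x)=\E G(Mx+b_x).
\]
Since $|\bar s|\le\mathcal S$, we have $|b_x|\le B$ and $|b_x-b_{x'}|\le B$ for all $x,x'$ and all values of the auxiliary draws. If $|x-x'|\le D$, the points $Mx+b_x$ and $Mx'+b_{x'}$ are therefore at most $rD+B=D-1$ apart. Lemma~\ref{lem:gauss}(i) gives $\osc_D(Qg)\le(1-\kappa)\osc_D(g)$, and so
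\begin{equation}
\label{eq:decay}
\osc_D(Q^kg)\le(1-\kappa)^k\qquad\text{for }0\le g\le1.
\end{equation}

At any $x$, the noisy value of $b_x$ is the ideal value plus a bounded centred vector $U$. By independence of the $N$ draws, $\E|U|^2\le B^2/(4N)$. Lemma~\ref{lem:gauss}(ii) gives
\[
|\hat P_\Sigma g-P_\Sigma g|_\infty\le\frac{B^2}{2N}\osc_D(g).
\]
Lemma~\ref{lem:tel} with $\omega=\osc_D$ and $r_k=(1-\kappa)^k$ now proves the first bound in \eqref{eq:bias}.

For ergodicity, combine \eqref{eq:chain} and \eqref{eq:decay}:
\begin{equation}
\label{eq:forget}
\|\delta_xQ^n-\delta_{x'}Q^n\|\le(1+|x-x'|)(1-\kappa)^n.
\end{equation}
Averaging over $x'\sim Q(x,\cdot)$, for which $\E|x'-x|\le2|x|+B+\sqrt m$, yields
\[
\|\delta_xQ^n-\delta_xQ^{n+1}\|\le(1+B+\sqrt m+2|x|)(1-\kappa)^n.
\]
The right side is summable in $n$. Hence $\delta_xQ^n$ converges in total variation to a probability measure $\mu$, and summing the tail gives \eqref{eq:geo}. By \eqref{eq:forget}, $\mu$ does not depend on $x$. It is invariant, since $\mu(Qg)=\lim_nQ^{n+1}g(x)=\mu(g)$. Any invariant law $\nu$ satisfies $\nu(g)=\nu(Q^ng)\to\mu(g)$, so $\nu=\mu$. Letting $n\to\infty$ in the first bound of \eqref{eq:bias} gives the second. \hfill$\square$

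\bigskip
\noindent{\it Examples for Remark~\ref{rmk:norm}.}
These are not used in the proofs above. Take $\Theta=\{1,2,3\}$ and $\pi=(\frac12,\frac12,0)$. Let $h(2|1)=h(3|1)=h(1|2)=\frac14$ and $h(2|3)=1$, with the remaining proposal mass on the current state. Then $P(1,2)=P(2,1)=\frac14$, $P(3,2)=1$, and state $3$ is never entered, so $\sup_\theta\|\delta_\theta P^n-\pi\|=2^{-n}$. Let $\hat\alpha(1,3)=4\varepsilon$, $\hat\alpha(2,1)=1-4\varepsilon$, and $\hat\alpha=\alpha$ otherwise. Without the factor $2$ in {\bf (H1)} we could take $C=1$ and $\rho=\frac12$, and the bound would be $2\varepsilon$. But the limiting law of the noisy chain gives state $1$ the mass
\[
\frac{1-4\varepsilon}{2+\varepsilon-4\varepsilon^2}=\frac12-\frac94\varepsilon+O(\varepsilon^2),
\]
which violates that bound for small $\varepsilon>0$.

For the second claim, let $\pi$ and $h(\cdot|\theta)$ be uniform on two points, with $\hat\alpha=1-2\varepsilon$ for $\theta'\ne\theta$ and $\hat\alpha=1$ otherwise. Then {\bf (H1)} holds with $C=1$ and any $\rho\in(0,1)$, so Theorem~\ref{thm:mh} gives the bound $\varepsilon/(1-\rho)$. The distance after one step is exactly $\varepsilon$, and twice this exceeds the bound when $\rho<\frac12$. \hfill$\square$

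\end{document}
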